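# A Short Proof of the Oracle Property of Cross-study Stacking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cross-study stacking combines prediction functions trained on $K$ heterogeneous studies by $L$ learners, and selects the weights on those same studies. The main theorem of Ren, Patil, Dominici, Parmigiani and Trippa states that, with or without data reuse, the selected weights approach an oracle at rate $\sqrt{\log(KL)/K}$, up to the estimation error of the learners. We give a short, self-contained proof under the same assumptions, with explicit constants. The proof rests on two elementary bounds for the function $e^{t-t^2/2}$. One handles noise with only a finite variance, and the other handles the studies used for both training and weighting. A single calculation covers both stacking procedures.

## 1 Introduction

When several studies record the same outcome and covariates, a predictor intended for a future study can be built in two stages. Prediction functions are first trained within each study, and are then combined by stacking (Wolpert, 1992; Breiman, 1996; Patil and Parmigiani, 2018). Ren et al. (2020) call this *generalist* prediction and examine two ways to select the weights. With data reuse (DR), the whole ensemble is scored on every study. With no data reuse (NDR), the members trained on a study are removed when that study is scored. Their main theorem, Proposition 2, shows that both sets of weights are nearly as accurate as those of an oracle.

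For a fixed collection of functions this is a convex aggregation problem, and the rates are well understood (Juditsky and Nemirovski, 2000; Lecué, 2013). In the multi-study problem the functions depend on the data that score them, and observations from one study share a random regression function. In addition, the noise is only assumed to have a finite variance. Ren et al. analyze the quadratic and linear coefficients of each criterion separately. They split each into three terms and apply a smoothness inequality for $\ell_q$ norms from Juditsky and Nemirovski (2000).

We show that these decompositions and the smoothness inequality can be dropped. The error of either criterion is controlled by one array, indexed by pairs of ensemble members. A pair is trained on at most two studies, and given those two, the other studies contribute independent centered terms. We apply $\phi(t)=e^{t-t^2/2}$ to each study's scaled contribution and multiply the results. The independent factors have small expectations because $\phi(t)\le 1+t+t^2/2$. The two remaining factors need no analysis because $\phi\le\sqrt e$.

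The ingredients have precedents. Reducing a quadratic criterion on the $\ell_1$ ball to finitely many coefficients is standard in aggregation, and Ren et al. do so too. Conditioning on the few data that determine a predictor is the idea behind sample compression (Littlestone and Warmuth, 1986), which Germain et al. (2015) apply to pairs of voters. The bound on the expectation of $\phi$ is Lemma 2.1 of Bercu and Touati (2008). We rederive it in one line from a comparison of two polynomials that appears in Catoni (2012). Our contribution is to use the boundedness of $\phi$ to absorb data reuse, and to arrange the argument so that one maximal inequality, applied once, gives the theorem.

Section 2 defines the procedures and Section 3 states the result. Appendix A contains the complete proof.

## 2 Generalist stacking

### 2.1 Notation

Study $k\le K$ provides observations $(x_{i,k},y_{i,k})\in\mathcal X\times\mathbb R$, $i\le n_k$. Applied to this study, learner $\ell\le L$ returns a single-study prediction function (SPF) $\hat Y_k^\ell:\mathcal X\to\mathbb R$. A weight vector $w\in\mathbb R^{KL}$ defines the ensemble

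$$
\hat Y_w=\sum_{k,\ell}w_{\ell,k}\hat Y_k^\ell .
$$

Weights are selected in a nonempty compact subset $W$ of the ball $\mathbb B=\{w:\|w\|_1\le1\}$. Ren et al. (2020) take $W=\mathbb B$, and a later version of their paper takes the simplex. Both choices are covered here.

### 2.2 Stacking with and without data reuse

The DR weights $\hat w$ maximize over $W$ the estimated utility

$$
\hat U(w)=-\frac1K\sum_{s=1}^K\frac1{n_s}\sum_{i=1}^{n_s}\Big(y_{i,s}-\hat Y_w(x_{i,s})\Big)^2. \tag{1}
$$

The NDR weights $\tilde w$, which are defined only when $K\ge2$, maximize

$$
\tilde U(w)=-\frac1K\sum_{s=1}^K\frac1{n_s}\sum_{i=1}^{n_s}\Big(y_{i,s}-\frac K{K-1}\sum_{k\ne s}\sum_\ell w_{\ell,k}\hat Y_k^\ell(x_{i,s})\Big)^2. \tag{2}
$$

Ties may be broken in any measurable way.

## 3 Oracle property of generalist stacking

We use the hierarchical model of Ren et al.,

$$
y_{i,k}=f_k(x_{i,k})+\epsilon_{i,k},\qquad f_k\overset{iid}{\sim}F,\qquad x_{i,k}\overset{iid}{\sim}F_X. \tag{3}
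$$

The regression functions, covariates and errors are independent, and each error has mean zero and variance $\sigma^2$. Let $\mathcal S_k$ collect all the randomness of study $k$, including $f_k$ and any internal randomization of its learners. Thus $\mathcal S_1,\dots,\mathcal S_K$ are independent, and $\hat Y_k^\ell$ is determined by $\mathcal S_k$.

Write $f_0=\int f\,dF(f)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(F_X)$. The two assumptions of Ren et al. are the following.

**A1.** Almost surely, $\sup_x|f_k(x)|\le M_1$ and $\sup_x|\hat Y_k^\ell(x)|\le M_1$ for all $k,\ell$, where $0<M_1<\infty$ is a constant.

**A2.** The SPFs have large-sample limits $Y_k^\ell$ that satisfy, almost surely and for all $k,\ell$,

$$
\sup_x|Y_k^\ell(x)|\le M_1,\qquad n_k^{2p_\ell}\,\|\hat Y_k^\ell-Y_k^\ell\|^2\le M_2,
$$

where $M_2<\infty$ and $p_\ell>0$ are constants.

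Let $Y_w=\sum_{k,\ell}w_{\ell,k}Y_k^\ell$, and let $P_0$ be the marginal law of an observation from a future study. The cross-study mean squared error (MSE) and the oracle weights are

$$
\psi(w)=\int\big(y-Y_w(x)\big)^2\,dP_0(x,y),\qquad w_g^0\in\arg\min_{w\in W}\psi(w).
$$

Both are random, since the limits $Y_k^\ell$ vary with the studies.

### 3.1 Distance from the oracle ensemble

The following is Proposition 2 of Ren et al. (2020), with explicit constants. Their condition $L\ge2$ is relaxed to $KL\ge2$.

**Proposition 1.** *Suppose that the data follow model (3), that A1 and A2 hold, and that $KL\ge2$. For $w^*=\hat w$ and for $w^*=\tilde w$,*

$$
\mathbb E\big(\psi(w^*)-\psi(w_g^0)\big)\le C_0\sqrt{\frac{\log(KL)}K}+C_1\big(\min_k n_k\big)^{-\min_\ell p_\ell},
$$

*where $C_0=48M_1(4M_1+\sigma)$ and $C_1=10M_1\sqrt{M_2}$.*

The constants do not depend on $K$, $L$ or the sample sizes.

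### 3.2 Comparison with the original argument

Both proofs use the usual observation that minimizing a uniformly accurate criterion costs at most twice its error. They differ in how they bound that error.

The original proof (Ren et al., 2020, Lemmas 2 and 3) first replaces the SPFs by their limits inside the empirical criterion. This leaves three replacement errors and three random sums. The sums are bounded by a recursion for a squared $\ell_q$ norm, with $q$ of order $\log(KL)$, which relies on Lemma 2.1 of Juditsky and Nemirovski (2000). The estimates are then adapted to NDR stacking.

Our proof keeps the trained SPFs in the empirical criterion and has one family of random sums, the same in form for DR and NDR stacking. It calls on no outside concentration result, and needs neither symmetrization nor truncation. The limits and the factor $K/(K-1)$ are handled together at the population level, by one use of the Cauchy–Schwarz inequality.

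This order of steps also avoids a difficulty. The replacement errors in the original proof are evaluated at the observed covariates, where A2 gives no control. For example, let $F_X$ be atomless, and let $\hat Y_k^\ell$ equal $M_1$ at its training covariates and zero elsewhere. Then A2 holds with $Y_k^\ell=0$ and $M_2=0$, yet the error at each training point is $M_1$. Our argument never evaluates $\hat Y_k^\ell-Y_k^\ell$ at a data point, so A2 suffices as stated.

## A Proof of Proposition 1

We begin with a maximal inequality for sums in which two terms are exempt from independence and centering. Without exempt terms it is a form of Nemirovski's inequality, for which Dümbgen et al. (2010) compare several proofs. The final use of Jensen's inequality is the standard way to bound an expected maximum (Boucheron et al., 2013, Section 2.5).

**Lemma 1.** *Let $\mathcal S_1,\dots,\mathcal S_K$ be independent, and write $\mathcal S_I=(\mathcal S_k;k\in I)$. Let $\xi_{j,s}$, $j\le N$, $s\le K$, be random variables, and let $V>0$. Assume that:*

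*(i) $|\xi_{j,s}|\le B_s$ for all $j,s$, where $B_s$ is a function of $\mathcal S_s$ with $\mathbb EB_s^2\le V^2$;*

*(ii) for each $j$ there is a fixed set $I_j$ of at most two indices such that, for every $s\notin I_j$, the variable $\xi_{j,s}$ is a function of $(\mathcal S_{I_j},\mathcal S_s)$ and $\mathbb E(\xi_{j,s}\mid\mathcal S_{I_j})=0$.*

*Then*

$$
\mathbb E\max_{j\le N}\frac1K\sum_{s=1}^K\xi_{j,s}\le2V\sqrt{\frac{\log(eN)}K}.
$$

*Proof.* For every real $t$, the function $\phi(t)=e^{t-t^2/2}$ satisfies

$$
\phi(t)\le\sqrt e\qquad\text{and}\qquad\phi(t)\le\frac1{1-t+t^2/2}\le1+t+\frac{t^2}2 .
$$

These three inequalities follow in turn from $(t-1)^2\ge0$, from $e^z\ge1+z$, and from $(1-t+t^2/2)(1+t+t^2/2)=1+t^4/4$.

Fix $\lambda>0$ and let $Z_j=\prod_s\phi(\lambda\xi_{j,s})$. The factors with $s\in I_j$ have product at most $e$. Given $\mathcal S_{I_j}$, the other factors are independent, and each has mean at most $1+\lambda^2V^2/2$. Hence $\mathbb EZ_j\le\exp(1+K\lambda^2V^2/2)$. For every $j$,

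$$
\lambda\sum_s\xi_{j,s}=\log Z_j+\frac{\lambda^2}2\sum_s\xi_{j,s}^2\le\log\sum_{j'}Z_{j'}+\frac{\lambda^2}2\sum_sB_s^2 .
$$

The right side does not depend on $j$, so Jensen's inequality gives

$$
\lambda\,\mathbb E\max_j\sum_s\xi_{j,s}\le\log(eN)+K\lambda^2V^2 .
$$

Take $\lambda=V^{-1}\sqrt{\log(eN)/K}$. □

*Proof of Proposition 1.* Let $h_{s,w}$ be the function that predicts study $s$ in (1) or (2). Put $g_w=c\hat Y_w$, with $c=1$ for DR and $c=K/(K-1)$ for NDR. Both $h_{s,w}$ and $g_w$ are linear in $w$, and both are bounded by $2M_1$ in absolute value when $w\in\mathbb B$. Moreover,

$$
h_{s,w}=g_w\quad\text{whenever } w_{\ell,s}=0\text{ for all }\ell. \tag{4}
$$

Define

$$
Q(u,v)=\frac1K\sum_sQ_s(u,v),\qquad Q_s(u,v)=\frac1{n_s}\sum_{i}h_{s,u}(x_{i,s})\big(h_{s,v}(x_{i,s})-2y_{i,s}\big),
$$

and $R(g)=\langle g,g-2f_0\rangle$. Expanding the squares shows that $w^*$ minimizes $Q(w,w)$ over $W$, and that $\psi(w)-R(Y_w)$ does not depend on $w$.

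**Reduction to pairs.** Let $\mathcal E$ be the set of the $2KL$ signed coordinate vectors, whose convex hull is $\mathbb B$. Put

$$
\xi_s(u,v)=Q_s(u,v)-\langle g_u,g_v-2f_0\rangle,\qquad \Delta=\max_{u,v\in\mathcal E}\frac1K\sum_s\xi_s(u,v).
$$

The average $K^{-1}\sum_s\xi_s(u,v)$ is linear in $u$ and affine in $v$, so it is at most $\Delta$ on all of $\mathbb B\times\mathbb B$. Taking $(u,v)=(\pm w,w)$ gives

$$
|Q(w,w)-R(g_w)|\le\Delta\qquad\text{for all } w\in\mathbb B.
$$

Let $\delta=\sqrt{M_2}\,(\min_kn_k)^{-\min_\ell p_\ell}$. By A1, A2 and the triangle inequality, $\|g_w-Y_w\|\le(c-1)M_1+\delta$ on $\mathbb B$. Therefore

$$
|R(g_w)-R(Y_w)|=|\langle g_w-Y_w,\;g_w+Y_w-2f_0\rangle|\le5M_1\big((c-1)M_1+\delta\big).
$$

Apply these two bounds at $w^*$ and at $w_g^0$. Since $Q(w^*,w^*)\le Q(w_g^0,w_g^0)$, we obtain

$$
\psi(w^*)-\psi(w_g^0)\le2\Delta+10(c-1)M_1^2+10M_1\delta. \tag{5}
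$$

**Application of Lemma 1.** We apply the lemma to the $N=4K^2L^2$ pairs $j=(u,v)\in\mathcal E^2$. Since $|y_{i,s}|\le M_1+|\epsilon_{i,s}|$,

$$
|\xi_s(u,v)|\le B_s:=16M_1^2+\frac{4M_1}{n_s}\sum_i|\epsilon_{i,s}| .
$$

By the triangle inequality in $L^2$, condition (i) holds with $V=4M_1(4M_1+\sigma)$.

Each of $u$ and $v$ selects one SPF, up to sign. Let $I_j$ consist of the one or two studies that trained these SPFs, so that $\mathcal S_{I_j}$ determines $g_u$ and $g_v$. For $s\notin I_j$, (4) gives $h_{s,u}=g_u$ and $h_{s,v}=g_v$, so $\xi_s(u,v)$ is a function of $(\mathcal S_{I_j},\mathcal S_s)$. Its mean given $\mathcal S_{I_j}$ is zero, because $\mathcal S_s$ is independent of $\mathcal S_{I_j}$, $x_{i,s}\sim F_X$, and $\mathbb E(y_{i,s}\mid x_{i,s})=f_0(x_{i,s})$. This is condition (ii).

Taking expectations in (5) now yields

$$
\mathbb E\big(\psi(w^*)-\psi(w_g^0)\big)\le4V\sqrt{\frac{\log(4eK^2L^2)}K}+10(c-1)M_1^2+10M_1\delta .
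$$

Since $KL\ge2$, we have $4eK^2L^2\le(KL)^6$, so the first term is at most $10V\sqrt{\log(KL)/K}$. The second term vanishes for DR. For NDR we have $K\ge2$, and it is at most $20M_1^2/K\le2V\sqrt{\log(KL)/K}$. The proposition follows with $C_0=12V$ and $C_1=10M_1\sqrt{M_2}$. □

**Remark.** The proof never uses that the $Y_k^\ell$ are limits, so we may take $Y_k^\ell=\hat Y_k^\ell$ and $M_2=0$. Under A1 alone, the expected MSE of the fitted ensemble $\hat Y_{w^*}$ is therefore within $C_0\sqrt{\log(KL)/K}$ of that of the best ensemble $\hat Y_w$, $w\in W$, whatever the sample sizes.
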